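# Identifying Latent Dynamics by Clamping Half of the Latents at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional state-space models (iSSMs) aim to turn perturbation experiments into mechanistic explanations. Their identifiability theory rests on assumptions that the experimenter does not control: Gaussian process noise, an injective emission, and known observation noise. We determine which experiments identify the dynamics without these assumptions. For observable and reachable Markov systems under hard interventions with freely variable clamp values, we prove a dichotomy. (i) If two stimulation patterns together target every latent, the responses determine the latent dimension, and determine the input map and transition kernel up to a linear map. The usual unordered pairs condition reduces this map to permutation and scaling. (ii) If no two patterns do, identifiability fails on a dense set of models with positive transition densities. Thus clamping $\lceil D/2\rceil$ of the $D$ latents at a time is necessary and sufficient. The positive result needs only trial averages, and its design condition can be checked on the fitted model. We also show that one generic recording channel suffices for a broad class of Gaussian iSSMs, and we bound latent error by interventional prediction error.

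## 1 Introduction

Neuroscientists perturb circuits because recordings alone often cannot decide between mechanisms. Different dynamics can produce the same average activity (Galgali et al., 2023), and a model fitted to part of a circuit can acquire attractors that the circuit lacks (Qian et al., 2024). It is natural to ask how much perturbation removes such ambiguity.

Interventional state-space models (Nejatbakhsh & Wang, 2025) make this question precise by treating stimulation as a clamp on latent variables. Tolle et al. (2026) prove identifiability for nonlinear iSSMs in three steps. A known observation kernel removes the measurement noise. Gaussian transitions and an injective emission fix the latents up to an affine map. Interventions then remove the remaining linear mixing.

The first two steps use no interventions, and their assumptions are doubtful for neural data. Injectivity requires a single noiseless sample to reveal the whole state. Neural variability need not be additive or Gaussian. The theory therefore leaves open whether the experiment can establish a mechanism when these assumptions fail.

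In this work, we answer that question with an exact condition on the experiment: **two stimulation patterns must together target all latents.**

If they do, the same state distribution can be prepared in two ways, each fixing the latents that the other leaves free. Any observable competing model must agree on the two preparations, and this forces its latents to match the true ones. If no two patterns cover the latents, a competing model can store its state redundantly. It can then detect each clamp, undo it, and compute the expected response by a different mechanism.

For $D=2$, the dimension of every simulated system in Tolle et al. (2026), clamping one latent at a time meets the condition. For $D\ge3$ it does not, even with all amplitudes and arbitrarily long pulse sequences.

## 2 Related Work

**Identifiability from temporal structure.** Nonlinear ICA and switching models obtain identifiability from distributional assumptions and injective emissions (Yao et al., 2022; Balsells-Rodas et al., 2026). Chen et al. (2024) allow non-invertible emissions when the state is a function of a window of observations. Hu & Shum (2012) identify latent Markov models under injectivity conditions on conditional expectation operators, together with a normalization of the latent. These results use joint distributions of single trials.

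**Identifiability from interventions.** Ahuja et al. (2023) and Lippe et al. (2022, 2023) use interventions with injective decoders, as do both iSSM papers. Mussabayeva et al. (2026) recover dynamics from mean responses with fewer sensors than sources, for linear dynamics and a known readout. Angluin et al. (2009) learn the behavior of acyclic circuits by injecting values and observing one output. Our positive proof sets latents to values drawn from their distribution in another condition. That operation appears in mediation analysis (VanderWeele et al., 2014) and in interchange interventions (Geiger et al., 2021). Here the exchanged variables are never observed.

**Realization theory and redundancy.** Minimal deterministic realizations are classically unique up to a change of coordinates (Ho & Kalman, 1966; Jakubczyk, 1980). For stochastic systems, a linear correspondence between state distributions need not come from any map between states. This is the obstacle addressed here. We use the language of histories and tests of Littman et al. (2001). The condition that no two sets in a family cover the ground set is the $Q^{(2)}$ condition of secure multiparty computation (Hirt & Maurer, 2000). Our converse borrows the idea of combining redundancy with random authentication keys (Rabin & Ben-Or, 1989).

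## 3 Methods

### 3.1 General Interventional State Space Models

Let $s_t\in\mathbb R^D$ be the latent state before stimulation, $z_t$ the state after stimulation, and $y_t\in\mathbb R^N$ the observation. A model consists of $D$, an input matrix $B\in\mathbb R^{D\times M}$, a law for $s_1$, and a Markov kernel $P$:

$$
z_t=R_{u_t}(s_t),\qquad (y_t,s_{t+1})\sim P(\,\cdot\mid z_t). \tag{1}
$$

An input $u=(S,a)$ consists of a *pattern* $S\subseteq\{1,\dots,M\}$ of active channels and amplitudes $a\in\mathbb R^S$. The *target set* $J(S)$ indexes the nonzero rows of the column submatrix $B_S$. The intervention is

$$
R_u(s)=D_Ss+B_Sa,\qquad D_S=\operatorname{diag}\big(\mathbb I\{j\notin J(S)\}\big).
$$

A *design* $\mathcal S$ is a family of patterns containing $\varnothing$. An experiment is a finite sequence of inputs with patterns in $\mathcal S$. A pattern is *resolving* if $\operatorname{rank}B_S=|J(S)|$, so that its amplitudes can set the targeted latents to any values.

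A **Gaussian iSSM** is the special case

$$
x_t=z_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,Q),\qquad s_{t+1}=g(x_t),
$$

where $Q\succ0$ and $y_t$ is drawn from a kernel at $x_t$ with mean $f(x_t)$. We take $f,g$ continuous, and $g$ and $\mathbb E[|y|\mid x]$ polynomially bounded. This is the model of Tolle et al. (2026), including their noise on clamped coordinates. In this class any nonempty open set of amplitudes determines the responses at all amplitudes (App. A.1).

We consider two kinds of data. *Single-trial data* give the law of $y_{1:T}$ in every experiment. *Trial-averaged data* give only $\mathbb E y_T$. Two models are *equivalent* if they give the same data. They may differ in every component, including $D$ and $B$.

A *history* $w$ is a possibly empty sequence of past inputs. For single-trial data it also includes an event of positive probability for the past observations. We write $s^w$ for a random variable with the law of the current state $s_t$ given $w$.

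A *test* $v$ consists of future inputs $u_{t+1:T}$ and a statistic. The statistic is a coordinate of $y_T$ for trial averages, and a bounded continuous function of $y_{t:T}$ for single trials. Its expectation given $z_t=z$ is $\varphi_v(z)$.

Throughout, each $s^w$, and $s_{t+1}$ given any $z_t$, has finite moments of all orders. Each $\varphi_v$ is continuous and polynomially bounded. Gaussian iSSMs satisfy these conditions whenever $s_1$ has all moments.

### 3.2 Theoretical Results

One can always add latents that nothing reads, or alter the dynamics where the system never goes. We exclude such changes by the stochastic counterpart of minimality in realization theory.

**Definition 1 (Minimality).** For a given design and kind of data, a model is

- *observable* if the numbers $\int\varphi_v\,d\pi$ determine $\pi$ among probability laws with all moments;
- *reachable* if the only continuous, polynomially bounded $\psi$ with $\mathbb E\psi(s^w)=0$ for all $w$ is $\psi=0$;
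- *minimal* if it is both.

Observability is a completeness condition on all future responses taken together. It does not require an injective emission. Section 4 verifies minimality both for injective emissions and for a single channel.

**Assumption 1 (Covering pair).** There are resolving patterns $S_1,S_2\in\mathcal S$, possibly equal, with $J(S_1)\cup J(S_2)=\{1,\dots,D\}$.

**Theorem 1 (Identifiability from a covering pair).** *Let $\mathcal M$ and $\hat{\mathcal M}$ be equivalent minimal models, for either kind of data. Suppose one of them satisfies Assumption 1. Then $\hat D=D$, and there is an invertible matrix $L$ such that:*

1. *$LR_u=\hat R_uL$ for every input in the design;*
2. *$\hat s^w\overset d=Ls^w$ for every history;*
3. *for every $z$, if $(y,s)\sim P(\cdot\mid z)$ and $(\hat y,\hat s)\sim\hat P(\cdot\mid Lz)$, then $(\hat y,\hat s)\overset d=(y,Ls)$ for single-trial data. For trial-averaged data, $\hat s\overset d=Ls$ and $\mathbb E\hat y=\mathbb Ey$.*

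The proof is in App. A. In particular, mean responses determine the entire latent transition law, including its noise. Only one model needs a covering pair, so the condition can be read from the fitted input matrix. An exact minimal fit with a covering pair rules out every minimal explanation with additional hidden latents.

The remaining linear map is removed by the condition used in earlier iSSM work.

**Assumption 2 (Unordered pairs).** For all $i\ne j$, some target set contains exactly one of $i,j$.

**Corollary 2 (Permutation and scaling).** *If one model in Theorem 1 satisfies Assumption 2, then $L$ is a scaled permutation matrix. The models then also agree on all untested combinations of the channels used in the design.*

We now turn to necessity. Call a model *positive* if it has the following form. Observations lie in a finite set $\mathcal Y$ with at least two elements. After each latent is mapped to $(0,1)$ by the standard normal distribution function, the initial density and the density of $P$ extend to strictly positive continuous functions on $[0,1]^D$ and $[0,1]^D\times\mathcal Y\times[0,1]^D$. We compare positive models by the uniform distance between these densities.

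**Theorem 3 (Dense non-identifiability without a covering pair).** *Fix $B$ and $\mathcal S$. Suppose some resolving pattern has a nonempty target set, and no two target sets cover $\{1,\dots,D\}$. Let $\mathcal M_0$ be any positive model with input matrix $B$. For every $\eta>0$ and open interval $I$, there are positive models $\mathcal M,\hat{\mathcal M}$ with input matrix $B$ such that:*

1. *$\mathcal M$ is within $\eta$ of $\mathcal M_0$;*
2. *both are minimal, even for trial-averaged data;*
3. *they are equivalent, even for single-trial data;*
4. *$\hat s_1$, and $\hat s_{t+1}$ given any $\hat z_t$, lie in $I^D$ with probability at least $1-\eta$.*

*When $I$ and $\eta$ are small, no map commuting with the interventions, linear or otherwise, carries one model to the other.*

The proof is in App. B. The second model reproduces every experiment although its unclamped latents barely move. It stores the state in their fine-scale values, with a copy in every coordinate.

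**Corollary 4 (Exact design condition).** *Suppose all patterns are resolving and some target set is nonempty. For either kind of data, every minimal model with input matrix $B$ is identified among minimal models, in the sense of Theorem 1, if and only if the design has a covering pair.*

*In particular, let $B=I_D$ and allow any set of at most $k\ge1$ channels at a time. All minimal models are identified up to permutation and scaling if and only if $k\ge\lceil D/2\rceil$.*

This follows directly from Theorems 1 and 3 and Corollary 2.

## 4 Results

We apply the theory to Gaussian iSSMs, then to single-channel recordings, and finally to inexact fits. Proofs are in App. C.

### 4.1 Identifying Gaussian iSSMs

Theorem 1 identifies the law of $g(z+\varepsilon)$ for each $z$. This law separates the dynamics from the noise.

**Proposition 5.** *Suppose the models in Theorem 1 are Gaussian iSSMs and $g$ is injective near some point. Then*

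$$
\hat g(Lx)=Lg(x),\qquad \hat f(Lx)=f(x),\qquad \hat Q=LQL^\top .
$$

Local injectivity follows from the Jacobian condition (A3) of Tolle et al. (2026). Their observation assumptions, with one condition on $g$, also imply minimality.

**Proposition 6.** *Suppose the observation kernel of a Gaussian iSSM is a continuous injective map followed by a kernel that is injective on finite signed measures. If $g$ has dense image, the model is minimal for single-trial data under every design.*

With a covering pair, such a model is therefore identified against all minimal competitors. These may have other dimensions, non-Gaussian dynamics, or different observation noise.

### 4.2 Identifying dynamics from one channel

Fix an integer $r\ge1$. Let $\mathcal X$ be the Banach space of $C^r$ functions on $\mathbb R^D$ that vanish outside the unit ball.

**Proposition 7.** *Let $N=1$ and $B=I_D$, and let $Q$ be diagonal. Suppose the design contains nonempty complementary sets $J,K$. Let $f_0$ be bounded, let $g_0$ be polynomially bounded, and let both be $C^r$.*

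1. *For a residual set of perturbations in $\mathcal X^{1+D}$, the Gaussian iSSM with perturbed $(f_0,g_0)$ is observable from trial averages.*
2. *Suppose $g_0(x)=\Lambda x+b(x)$, with $\Lambda$ positive diagonal and $b$ bounded. Suppose that, for some $j\in J$, $b(x+\lambda e_j)$ tends locally uniformly to a constant as $\lambda\to+\infty$. Then every such perturbation is reachable from trial averages.*

Part 2 includes leaky networks $\Lambda x+W\tanh(Vx+c)$ whose $j$th column of $V$ has no zero entry. It also includes any smooth dynamics on a closed ball, suitably extended. Generic models in these classes are thus identified among minimal models by one averaged channel, in every latent dimension $D\ge2$.

### 4.3 Evaluating latent recovery

Tolle et al. (2026) find empirically that open-loop prediction tracks latent recovery. Complementary clamps yield a guarantee of this kind, without assuming that either model is minimal.

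**Proposition 8 (Prediction error bounds latent error).** *Let both models have $B=I_D$, and let the design contain complementary sets $J,K$. Suppose that after a history $w$ and any clamp of $J$ or $K$, their predictions for each of the tests $v_1,\dots,v_m$ differ by at most $\eta$. If a measurable $\psi$ satisfies*

$$
\sup_z\Big|\psi(z_J)-c_0-\sum_{i=1}^m c_i\hat\varphi_{v_i}(z)\Big|\le\delta ,
$$

*then*

$$
\big|\mathbb E\psi(s^w_J)-\mathbb E\psi(\hat s^w_J)\big|\le 2\eta\sum_{i=1}^m|c_i|+2\delta .
$$

The constants $c_i$ and $\delta$ depend only on the fitted model.

## 5 Discussion

Hard interventions can replace Gaussian noise, injective emissions, and a known observation model as the source of identifiability. For resolving designs, they do so for all minimal systems exactly when two patterns cover the latents.

**Implications for neuroscience.** Stimulating every latent in turn does not in general establish a mechanism, whereas stimulating two complementary groups does. Few patterns are needed. With $B=I_D$, take the sets given by the binary digits of the latent indices and add the complement of one of them. These $\lceil\log_2D\rceil+1$ patterns satisfy both assumptions. Since trial averages suffice, channels need not be recorded simultaneously.

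**Limitations.** Our results concern population data and hard interventions, and we report no experiments or sample complexity bounds. Theorem 1 requires richer stimulation than the theorem of Tolle et al. (2026), so neither contains the other. Minimality of the true system remains an assumption, except in Proposition 8, which instead assumes the correct input map. The counterexamples of Theorem 3 are dense, but we do not claim that they are generic or that they have additive Gaussian noise. Restricted model classes can need smaller interventions. Whether single-latent clamps identify all minimal Gaussian iSSMs is not settled here.

## A Identifiability Proofs

### A.1 Setup

By the Markov property, equivalence gives

$$
\mathbb E\,\varphi_v(R_us^w)=\mathbb E\,\hat\varphi_v(\hat R_u\hat s^w)\qquad\text{for all }w,u,v. \tag{2}
$$

Both sides are polynomially bounded in the amplitudes of $u$. We may therefore average (2) over any amplitude law with all moments.

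We use two facts about Gaussians. First, Gaussian convolution is injective on tempered distributions, because its Fourier multiplier is smooth and nowhere zero. Second, the density $n_Q$ of $\mathcal N(0,Q)$ satisfies

$$
n_Q(x-\mathrm i\zeta)=n_Q(x)\exp\big(\mathrm i\zeta^\top Q^{-1}x+\tfrac12\zeta^\top Q^{-1}\zeta\big). \tag{3}
$$

In a Gaussian iSSM, amplitudes enter the density of $x_{1:T}$ only as Gaussian shifts. By (3) and Morera's theorem, responses are entire functions of the amplitudes, so an open set of amplitudes determines them. For the same reason it is immaterial that Tolle et al. switch a clamp off on the null set where $(B_Sa)_j=0$.

For Theorem 1, assume by symmetry that $\mathcal M$ has the covering pair. Write $J_k=J(S_k)$, and let $\hat J_k$ and $\hat D_k$ be the target set and mask of $S_k$ in the other model. Partition the true coordinates into

$$
A=J_1\setminus J_2,\qquad K=J_2\setminus J_1,\qquad C=J_1\cap J_2,
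$$

and write $z=(\xi,\zeta,c)$ accordingly. Empty blocks are allowed.

Since the patterns are resolving, there are inputs $u_1(\xi,c)$ and $u_2(\zeta)$, with amplitudes linear in their arguments, such that

$$
R_{u_1}s=(\xi,s_K,c),\qquad R_{u_2}s=(s_A,\zeta,0).
$$

In the other model they act as

$$
\hat R_{u_1}\hat s=\hat D_1\hat s+F_1\xi+Gc,\qquad \hat R_{u_2}\hat s=\hat D_2\hat s+F_2\zeta,
$$

for matrices $F_1,F_2,G$. The rows of $F_k$ outside $\hat J_k$ vanish.

### A.2 Step 1: Two preparations of one distribution

Fix histories $w,w'$. Let $X\overset d=s^w_A$ and $X'\overset d=s^{w'}_K$ be independent of each other and of both systems. Consider two experiments:

- run $w'$, then apply $u_1(X,0)$;
- run $w$, then apply $u_2(X')$.

In $\mathcal M$, both produce the law of $(X,X',0)$, so every test has the same expectation after each. By (2), this also holds in $\hat{\mathcal M}$. Observability of $\hat{\mathcal M}$ gives

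$$
\hat D_1\hat s^{w'}+F_1X\ \overset d=\ \hat D_2\hat s^{w}+F_2X' . \tag{4}
$$

The experimenter need not know the laws of $X$ and $X'$. They serve only to average (2).

### A.3 Step 2: Alignment of the unknown targets

Suppose a coordinate $i$ lies outside $\hat J_1\cup\hat J_2$. Row $i$ of (4) shows that $\mathbb E\hat s_i^w$ is a constant $m$ independent of $w$. The function $\hat s_i-m$ then contradicts reachability of $\hat{\mathcal M}$. Hence $\hat D_1\hat D_2=0$.

Next suppose $i\in\hat J_1\cap\hat J_2$. Row $i$ of (4), with $w$ fixed, shows that $\mathbb E(F_2s_K^{w'})_i$ does not depend on $w'$. Reachability of $\mathcal M$ forces row $i$ of $F_2$ to vanish. Hence $\hat D_1F_2=F_2$.

Multiply (4) by $\hat D_1$ and use $\hat D_1F_1=0$. This gives

$$
\hat D_1\hat s^{w'}\overset d=F_2s_K^{w'}\qquad\text{for every }w'. \tag{5}
$$

### A.4 Step 3: Recovery of the dynamics

Define $L(\xi,\zeta,c)=F_1\xi+F_2\zeta+Gc$. By (5), equation (2) for the input $u_1(\xi,c)$ becomes

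$$
\mathbb E\big[(\varphi_v-\hat\varphi_v\circ L)(\xi,s^w_K,c)\big]=0\qquad\text{for all }w.
$$

Applying reachability for each fixed $(\xi,c)$ yields

$$
\varphi_v=\hat\varphi_v\circ L\qquad\text{for every }v. \tag{6}
$$

If $Lz=Lz'$, all tests agree at $z$ and $z'$. Observability of $\mathcal M$ therefore makes $L$ injective.

By (2), (6), and observability of $\hat{\mathcal M}$,

$$
\hat R_u\hat s^w\overset d=LR_us^w .
$$

The empty pattern gives part 2. A linear functional vanishing on the range of $L$ now has mean zero after every history. By reachability it is zero, so $L$ is onto. Moreover, the affine map $\hat R_uL-LR_u$ has mean zero at every $s^w$, so it vanishes. This is part 1.

For part 3, fix $z$ and take $(y,s)$ and $(\hat y,\hat s)$ as in the theorem. Apply (6) to the test that waits one step without stimulation and then runs $v$:

$$
\mathbb E\hat\varphi_v(\hat s)=\mathbb E\varphi_v(s)=\mathbb E\hat\varphi_v(Ls).
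$$

Observability gives $\hat s\overset d=Ls$. For trial averages, the tests that read $y_t$ give $\mathbb E\hat y=\mathbb Ey$.

For single trials, multiply the statistic by a bounded continuous $\chi(y_t)\ge0$. The $\chi$-weighted laws of $\hat s$ and $Ls$ have equal mass and agree on all tests, so they are equal. As $\chi$ is arbitrary, the joint laws agree. ∎

**Proof of Corollary 2.** This is the final step of Tolle et al. (2026). By symmetry, assume that $\mathcal M$ satisfies Assumption 2. Part 1 gives $LD_S=\hat D_SL$ and $LB_S=\hat B_S$. If $L_{ij}\neq0$, then $i\in\hat J(S)$ exactly when $j\in J(S)$. Assumption 2 therefore allows at most one nonzero entry per row, so $L$ is a scaled permutation. Such a matrix matches the supports of the columns of $B$ and $\hat B$ used in the design. It therefore intertwines every combination of those channels. ∎

## B Non-Identifiability Proofs

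### B.1 Setup

We work on the cube $\Omega=[0,1]^D$ with Lebesgue measure and the uniform norm. Let $\mathcal J$ be the family of target sets, and write $-J$ for the complement of $J$. The hypothesis of Theorem 3 is

$$
(-J)\cap(-J')\ne\varnothing\qquad\text{for all }J,J'\in\mathcal J. \tag{7}
$$

For a signed density $p$ and a function $\phi$, define

$$
\Gamma_J(p,\phi)(a)=\int_\Omega p(s)\,\phi(a,s_{-J})\,ds,\qquad a\in[0,1]^J .
$$

This is the mean of $\phi$ after clamping $J$ at $a$. A density pair $(p,\hat p)$ and a function pair $(\phi,\hat\phi)$ are *compatible* if

$$
\Gamma_J(p,\phi)=\Gamma_J(\hat p,\hat\phi)\qquad\text{for all }J\in\mathcal J.
$$

Compatibility with $(1,1)$ means $\int p=\int\hat p$. We will build both models from mutually compatible pairs.

Let $e_0=1$, $e_k(x)=\sqrt2\cos(k\pi x)$, and $E_\alpha=\bigotimes_ie_{\alpha_i}$. A *polynomial* will mean a finite combination of the $E_\alpha$. Polynomials are dense in $C(\Omega)$. Orthonormality gives

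$$
\Gamma_J(E_\alpha,E_\beta)=\mathbb I\{\alpha_J=0,\ \alpha_{-J}=\beta_{-J}\}\,E_{\beta_J}. \tag{8}
$$

For $k\ge1$, put $t_{J,k}(s)=\prod_{i\notin J}e_k(s_i)$. Let $J,J'\in\mathcal J$, and let $c$ be a polynomial in the coordinates $J$. Equations (7) and (8) imply:

- **(T1)** $\Gamma_{J'}(p,c\,t_{J,k})$ depends only on those terms of $p$ that contain the index $k$.
- **(T2)** $\Gamma_{J'}(t_{J,k},\phi)=0$ unless $J'\subseteq J$ and $\phi$ contains the index $k$.
- **(T3)** $\Gamma_J(t_{J,k},c\,t_{J,k})=c$.

For (T1), use a coordinate outside $J\cup J'$.

### B.2 Step 1: Extending compatible families

An index is *fresh* if it exceeds all indices used so far. We use two kinds of arbitrarily small perturbation.

To *tag a polynomial density*, add $\delta\sum_{J\in\mathcal J}t_{J,k_J}$, with $\delta>0$ and distinct fresh indices $k_J$.

To *tag a pair of polynomial functions*, choose a fresh $\ell$ and add to both members

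$$
\tau=\delta\sum_{J\in\mathcal J}\ \sum_{\beta\in\{0,\dots,\ell-1\}^J}E_\beta\,t_{J,k(J,\beta)},
$$

with distinct indices $k(J,\beta)\ge\ell$.

By (T1) and (T2), tagging preserves masses and all existing compatibilities.

**Lemma 9.** *If $p_0,\dots,p_n$ were tagged in succession, the map $\phi\mapsto(\Gamma_J(p_m,\phi))_{m\le n,\,J\in\mathcal J}$ has a right inverse from tuples of polynomials to polynomials that is bounded in the uniform norm.*

*Proof.* Order the equations by increasing $m$ and, for each $m$, by decreasing $|J|$. Let $\delta t_{J,k}$ be the corresponding tag term of $p_m$. Add $\delta^{-1}c\,t_{J,k}$ to $\phi$. By (T1)–(T3), this adds $c$ to equation $(m,J)$. It leaves unchanged all equations with $m'<m$, and all equations $(m,J')$ with $J'\not\subseteq J$. The system is thus triangular and is solved by finitely many bounded linear operations. ∎

**Lemma 10.** *If $(\phi_1,\hat\phi_1),\dots,(\phi_n,\hat\phi_n)$ were tagged in succession, every polynomial $p$ has a polynomial partner $\hat p$ such that $(p,\hat p)$ is compatible with these pairs and with $(1,1)$. The same holds with the two sides exchanged.*

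*Proof.* For $n=0$, take $\hat p=p$. Suppose $\hat p$ works for the first $n-1$ pairs. Let $\ell$ and $\tau$ belong to the last tag, and call a term *high* if it contains an index at least $\ell$.

By (8), high terms of a density pair to zero with all earlier functions, and with $\phi_n-\tau$ and $\hat\phi_n-\tau$. By (T1), the other terms pair to zero with $\tau$. Replace the high terms of $\hat p$ by those of $p$. Earlier compatibilities persist, and the contributions of $\tau$ now agree. Each residual

$$
\Gamma_J(p,\phi_n)-\Gamma_J(\hat p,\hat\phi_n)
$$

therefore contains only indices below $\ell$.

Adding the high term $t_{J,k(J,\beta)}$ to $\hat p$ adds $\delta E_\beta$ to $\Gamma_J(\hat p,\hat\phi_n)$. By (T1), (T2), and (8), it changes another $\Gamma_{J'}(\hat p,\hat\phi_n)$ only if $J'\subsetneq J$, and then only in indices below $\ell$. We can thus remove all residuals in order of decreasing $|J|$. ∎

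### B.3 Step 2: A redundant copy of the given model

Let $k_0(z,y,s)$ be the transition density of $\mathcal M_0$. For a fine continuous partition of unity $(\theta_n)$, it is uniformly close to

$$
\sum_n\Big(\int k_0(z,y,s')\theta_n(s')\,ds'\Big)\frac{\theta_n(s)}{\int\theta_n}.
$$

Approximating each factor gives

$$
k_0(z,y,s)\approx\sum_{n=1}^r\phi_{n,y}(z)\,p_n(s)
$$

to any accuracy. Here the $p_n$ are strictly positive polynomial probability densities, and $\phi=(\phi_{n,y})$ is a strictly positive polynomial probability vector. Approximate the initial density by another such density $p_0$. Tag $p_0,\dots,p_r$, and let $C_0$ be the bound in Lemma 9.

**Encoding.** Choose a large integer $R$. For each $c=(n,\kappa)$ with $0\le n\le r$ and $1\le\kappa\le R$, choose an interval $I_c$ inside the image of $I$ in $(0,1)$. Choose continuous functions $\chi_c:[0,1]\to[0,1]$ with disjoint supports and $\chi_c=1$ on $I_c$.

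Define a continuous density $\pi_n$ as follows. Draw a key $\kappa$ uniformly, then draw all $D$ coordinates independently from a continuous density supported in $I_{(n,\kappa)}$.

**Decoding.** For $J\in\mathcal J$, put

$$
w_{c,J}(z)=\prod_{i\notin J}\chi_c(z_i)\prod_{i\in J}\big(1-\chi_c(z_i)\big).
$$

For fixed $c$, these weights sum to at most one. For $c\ne c'$, (7) gives $w_{c,J}w_{c',J'}=0$. Hence $W=\sum_{c,J}w_{c,J}\le1$. With $\upsilon$ the uniform probability vector, define

$$
\tilde\phi(z)=\sum_{c=(n,\kappa)}\sum_{J\in\mathcal J}w_{c,J}(z)\,\Gamma_J(p_n,\phi)(z_J)+(1-W(z))\,\upsilon .
$$

This is a continuous, strictly positive probability vector.

Draw a state from $\pi_n$ and clamp $J$ at any $a$. At most $D$ keys have some $a_i$ in the support of $\chi_{(n,\kappa)}$. For every other key, $w_{(n,\kappa),J}=1$. Therefore, componentwise,

$$
\|\Gamma_J(\pi_n,\tilde\phi)-\Gamma_J(p_n,\phi)\|_\infty\le D/R .
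$$

**Exact agreement.** Approximate the $\pi_n$ by strictly positive polynomial probability densities $\hat p_n$, tagged in succession. Approximate $\tilde\phi$ by a polynomial vector $\hat\phi$. Do this closely enough that the discrepancies, which are now polynomials, have norm at most $2D/R$.

Lemma 9 removes them by changing each $\phi_{n,y}$ by at most $2C_0D/R$. This is arbitrarily small, because $C_0$ was fixed before $R$. Tag all but one of the pairs $(\phi_{n,y},\hat\phi_{n,y})$, and redefine the last as $(1,1)$ minus their sum. With sufficiently small changes, both vectors remain strictly positive.

We now have mutually compatible pairs. The two mixture models they define satisfy parts 1 and 4 of Theorem 3 with $\eta/2$ in place of $\eta$.

### B.4 Step 3: Completing the families

Enumerate a countable dense set of polynomials in each of the four roles $p,\hat p,\phi,\hat\phi$, with every entry repeated infinitely often. For each entry, use Lemma 9 or 10 to find a partner compatible with all existing pairs of the other type. Tag the new pair, letting the norms of the tags tend to zero, and add it to the family.

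Let $\mathcal W$ be the span of the density pairs. Let $\mathcal V$ be the closed span of the function pairs, including $(1,1)$. Every element of $\mathcal W$ is compatible with every element of $\mathcal V$. Both projections of each space are dense in $C(\Omega)$.

Let $\mathcal W_0$ consist of the pairs in $\mathcal W$ of mass zero. Subtracting multiples of $(p_0,\hat p_0)$ shows that its projections are dense in the continuous functions of integral zero.

### B.5 Step 4: Restoring minimality

Let $J$ be the nonempty target set of a resolving pattern, fix $j\in J$, and write $\Gamma=\Gamma_J$. Assume without loss of generality that the first coordinate $y^{(1)}$ is nonconstant on $\mathcal Y$. Its conditional mean is $f=\sum_{n,y}y^{(1)}\phi_{n,y}$, and $\hat f$ is defined likewise.

**The readout.** We arrange that $p\mapsto\Gamma(p,f)$ has infinite rank on $\mathcal W$. For $f=\sum_{k=1}^me_k(s_j)t_{J,k}$, the rank is at least $m$, by (T1), (T3), and density. Thus some $m\times m$ determinant of values $\Gamma(p,f)(a)$, with $p$ taken from $\mathcal W$, is a nonzero continuous polynomial functional of $f$. By density it is nonzero on $\mathcal V$, and hence on an open dense subset of $\mathcal V$. By Baire's theorem, pairs of infinite rank are dense in $\mathcal V$.

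To reach such a pair, take outputs $y,y'$ with different first coordinates. Add a small element of $\mathcal V$ to $(\phi_{1,y},\hat\phi_{1,y})$ and subtract it from $(\phi_{1,y'},\hat\phi_{1,y'})$.

**The perturbation.** The map $h\mapsto\Gamma(p_0,h)$ fixes functions of $s_J$, so by density it has infinite rank on $\mathcal V$. Choose $(h_i,\hat h_i)\in\mathcal V$ and $(q_i,\hat q_i)\in\mathcal W_0$, of norm at most one and with dense spans in these spaces, such that

- the $\Gamma(p_0,h_i)$ are linearly independent modulo $\operatorname{span}\{\Gamma(p_0,\phi_{n,y})\}$;
- the $\Gamma(q_i,f)$ are linearly independent modulo $\operatorname{span}\{\Gamma(p_n,f):1\le n\le r\}$.

Each choice need only avoid a proper closed subspace. It suffices to perturb dense sequences slightly and normalize.

We next choose weights $\lambda_i>0$ so that both sequences $(\gamma_i)$ above satisfy, in their quotient spaces,

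$$
\sup_i|c_i|<\infty,\quad\sum_i\lambda_ic_i\gamma_i=0\quad\Longrightarrow\quad c=0. \tag{9}
$$

Given $\lambda_1,\dots,\lambda_m$, independence provides $\sigma_m>0$ such that $\|\sum_{i\le m}\lambda_ic_i\gamma_i\|\ge\sigma_m\max_{i\le m}|c_i|$ for both sequences. Choose the weights inductively with $\sum_{i>m}\lambda_i\le\sigma_m/m$ for all $m$. The premise of (9) then gives $\max_{i\le m}|c_i|\le\|c\|_\infty/m$ for all $m$, which proves (9).

Define $\mathcal M$ by the initial density $p_0$ and the kernel

$$
k(z,y,s)=\sum_{n=1}^r\phi_{n,y}(z)p_n(s)+\frac1{|\mathcal Y|}\sum_i\lambda_ih_i(z)q_i(s).
$$

Define $\hat{\mathcal M}$ by the hatted functions and the same weights. For small $\sum_i\lambda_i$, these are positive models satisfying parts 1 and 4. Their mean readouts are still $f$ and $\hat f$, because the $q_i$ and $\hat q_i$ have mass zero.

**Equivalence.** Expand the kernels in the probability of an output sequence. The result is an absolutely convergent sum of products of weights, values of $\Gamma_{J(S_t)}$, and a final mass. By compatibility, every factor agrees between the models.

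**Observability.** Let a finite signed measure $\rho$ annihilate all tests. Use the tests that clamp $J$ at the next step and read $y^{(1)}$. As functions of the clamp value,

$$
\sum_{n,y}\Big(\int\phi_{n,y}\,d\rho\Big)\Gamma(p_n,f)+\sum_i\lambda_i\Big(\int h_i\,d\rho\Big)\Gamma(q_i,f)=0 .
$$

By (9), $\rho$ annihilates every $h_i$. Hence $\rho=0$.

**Reachability.** Let $\psi$ have mean zero after every history. Polynomial growth on $\mathbb R^D$ makes it integrable on $\Omega$. The histories consisting of one clamp of $J$ give

$$
\sum_{n,y}\Big(\int p_n\psi\Big)\Gamma(p_0,\phi_{n,y})+\sum_i\lambda_i\Big(\int q_i\psi\Big)\Gamma(p_0,h_i)=0 .
$$

By (9), $\int q_i\psi=0$ for all $i$, so $\psi$ is constant. The empty history makes it zero.

Both arguments apply to $\hat{\mathcal M}$, because its $\Gamma$ factors are the same. This proves parts 2 and 3.

**No change of variables.** Suppose a map $\Psi$ commutes with the interventions. Every $z$ is fixed by the clamp of $J$ at $z_J$, so $\Psi(z)_J=z_J$. If $\Psi$ carried one model to the other, coordinate $j$ would have the same initial and transition laws in both. For small $I$ and $\eta$, these laws give $I$ probability below $1/2$ in $\mathcal M$ and above $1/2$ in $\hat{\mathcal M}$. ∎

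## C Proofs for Section 4

### C.1 Proof of Proposition 5

Change coordinates so that $L$ is the identity. Theorem 1 gives

$$
n_Q*(\psi\circ g)=n_{\hat Q}*(\psi\circ\hat g) \tag{10}
$$

for every bounded Borel $\psi$. Both sides are entire.

Suppose $\gamma=\zeta^\top(Q^{-1}-\hat Q^{-1})\zeta>0$ for some $\zeta$, and put $\xi=Q^{-1}\zeta$. Choose a Borel map $h$ with $h(g(x))=x$ on a closed ball where $g$ is injective. Evaluate (10) at $\mathrm i\lambda\zeta$ with $\psi=e^{-\mathrm i\lambda\xi^\top h}$. By (3),

$$
\Big|\mathbb E\,e^{\mathrm i\lambda\xi^\top(\varepsilon-h(g(\varepsilon)))}\Big|\le e^{-\gamma\lambda^2/2}\qquad(\lambda\in\mathbb R).
$$

Thus $\xi^\top(\varepsilon-h(g(\varepsilon)))$ has a density. But it has an atom at zero. This contradiction gives $Q^{-1}\preceq\hat Q^{-1}$, that is, $\hat Q\preceq Q$.

Let $\varepsilon'\sim\mathcal N(0,Q-\hat Q)$. Cancelling $n_{\hat Q}$ in (10), for bounded continuous $\psi$, shows that $g(x+\varepsilon')=\hat g(x)$ almost surely for each $x$. Local injectivity forces $\varepsilon'=0$. Hence $Q=\hat Q$ and $g=\hat g$. Finally, $n_Q*f=n_Q*\hat f$ gives $f=\hat f$. ∎

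### C.2 Proof of Proposition 6

The observation kernel, as a kernel from $x$ to $y$, is injective on finite signed measures. The law of $y_t$ therefore determines that of $x_t$, and deconvolution determines that of $z_t$. This is observability.

Suppose $\mathbb E[\mathbb I\{y_1\in E\}\psi(g(x_1))]=0$ for every $E$. The same injectivity shows that $\psi\circ g$ times the law of $x_1$ is the zero measure. That law has a positive density, so $\psi\circ g=0$. Since $g$ has dense image, $\psi=0$. ∎

### C.3 Proof of Proposition 7

**Reduction of part 1.** Write $f,g$ for the perturbed maps. Let $\rho$ be a difference of two laws that agree on all tests. Set

$$
F=n_Q*\rho,\qquad \nu=(g_K)_*(F\,dx),\qquad G=n_{Q_{KK}}*\nu .
$$

The measure $\nu$ has all moments. Use the tests that clamp $J$ at $a$ at the next step and read $y$. Deconvolving in $a$ gives $\int f(a,x_K)G(x_K)\,dx_K=0$ for all $a$.

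Fix $i\in K$. It suffices to prove that the following hold residually, for all such Gaussian convolutions $F,G$ of signed measures with all moments:

- **(a)** if $\int f(a,\cdot)\,G=0$ for all $a$, then $G=0$;
- **(b)** if $(g_i)_*(F\,dx)=0$, then $F=0$.

Indeed, (a) gives $\nu=0$, and (b) then gives $\rho=0$.

**Compact classes.** Fix an integer $p>3D(r+D+1)$. In the relevant dimension $d\le D$, let $\mathcal K$ be the set of Gaussian convolutions of measures with $\int(1+|z|)^p\,d|\rho|\le1$. It is compact for both $L^1$ and locally uniform convergence.

Its $L^1$ covering number at scale $\eta$ has logarithm

$$
O\big(\eta^{-3D/p}\log(1/\eta)\big). \tag{11}
$$

To see this, discard the region outside radius $O(\eta^{-1/p})$. Divide the rest into cubes with side of order $\eta^{2/p}$. Derivatives through order $p$ are uniformly bounded. On each cube use the Taylor polynomial of degree $p-1$, with coefficients rounded to order $\eta^2$. The total error is $O(\eta)$.

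A nonzero Gaussian convolution is analytic, so it is nonzero somewhere in the ball of radius $1/2$. Some multiple of it therefore lies in one of the countably many compact sets

$$
\mathcal K_{U,\theta}=\{H\in\mathcal K:H\ge\theta\text{ on }U\},
$$

where $U$ is a rational ball inside that ball and $\theta>0$ is rational. Fix such a set, and call a function *bad* if some element of the set violates (a), respectively (b). By compactness, the bad functions form a closed set. We show that it has empty interior.

**Density for (b).** After a small perturbation, $\nabla g_i$ is nonzero somewhere in $U$. For large $n$, there are then $n$ balls in $U$, with radius of order $1/n$, whose images under $g_i$ lie in disjoint intervals $I_1,\dots,I_n$ with margins of order $1/n$. Place a rescaled nonnegative smooth bump $\beta_k$ of height $n^{-r-1}$ on ball $k$.

For $\omega\in\{0,1\}^n$, the function $g_\omega=g_i+\sum_k\omega_k\beta_k$ is within $O(1/n)$ of $g_i$ in $C^r$. Let $\chi_k$ be the nearest-point projection of $\mathbb R$ onto the closure of $I_k$. These projections are uniformly bounded, and

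$$
\int\chi_k(g_\omega)F=\int\chi_k(g_i)F+\omega_k\int\beta_kF,\qquad \int\beta_kF\ge c\,n^{-r-D-1}
$$

for $F\in\mathcal K_{U,\theta}$.

Suppose every $g_\omega$ is bad, with witness $F_\omega$. The left side vanishes at $F_\omega$. Comparing two vectors $\omega$ at a coordinate where they differ shows that their witnesses are at $L^1$ distance at least $c'n^{-r-D-1}$. This gives $2^n$ separated elements, whereas (11) allows only $e^{o(n)}$. So some $g_\omega$ is not bad.

**Density for (a).** Choose points $a_1,\dots,a_n$ in the ball of radius $1/4$ in $\mathbb R^J$, with spacing of order $1/n$. Let $\beta_k$ be disjoint bumps at that scale with $\beta_k(a_k)=n^{-r-1}$. Let $\beta$ be a fixed nonnegative bump in $U$. For $f_\omega(x)=f(x)+\sum_k\omega_k\beta_k(x_J)\beta(x_K)$,

$$
\int f_\omega(a_k,\cdot)\,G=\int f(a_k,\cdot)\,G+\omega_kn^{-r-1}\int\beta G .
$$

The same counting argument applies. Intersecting over $U$ and $\theta$ proves part 1.

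**Part 2.** A compactly supported perturbation preserves the hypothesis on $b$. Call its limit $b_\infty$. Clamp $J$ at $\lambda e_j$, then $K$ at $a'$, then $J$ at $a$. As $\lambda\to+\infty$, coordinate $j$ of $x_2$ tends to infinity while the others remain bounded. Hence $x_3$ tends to a Gaussian with mean $(a,\Lambda_{KK}a'+b_{\infty,K})$ and a fixed positive definite covariance.

If $\psi$ has mean zero after every history, dominated convergence shows that $\psi\circ g$ has mean zero under all these Gaussians. Their means fill $\mathbb R^D$, so $\psi\circ g=0$. For each $s$, the bounded continuous map $x\mapsto\Lambda^{-1}(s-b(x))$ has a fixed point by Brouwer's theorem. Thus $g$ is onto, and $\psi=0$. ∎

### C.4 Proof of Proposition 8

Let $\mu,\hat\mu$ be the laws of $s^w,\hat s^w$. Clamp $J$ at an independent draw from $\mu_J$, or clamp $K$ at an independent draw from $\mu_K$. In $\mathcal M$, both produce $\mu_J\otimes\mu_K$. In $\hat{\mathcal M}$, they produce $\mu_J\otimes\hat\mu_K$ and $\hat\mu_J\otimes\mu_K$.

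The integrals of each $\hat\varphi_{v_i}$ under these last two laws therefore differ by at most $2\eta$. The integrals of $\psi(z_J)$ then differ by at most $2\eta\sum_i|c_i|+2\delta$. Those integrals are $\mathbb E\psi(s^w_J)$ and $\mathbb E\psi(\hat s^w_J)$. ∎
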